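# Sharp Dimension-Free Bounds for the Number of Exact Trust Region Subproblems in Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, how many exactly solved trust region subproblems are needed for a continuous monotone variational inequality on a known closed convex set, in the worst case over all dimensions. A subproblem restricts the inequality to a Euclidean ball of radius at most $\Delta$ around $x$ and adds a term $B(y-x)$, with $B$ symmetric positive semidefinite. Suppose that a solution lies within $K\Delta$ of the starting point, and that a bound on the initial residual must be reduced by the factor $e^{\ell}$, where $K\ge40$ and $16\le\ell\le K^2$. If $B$ must be a multiple of the identity, the answer is $\Theta(K\sqrt\ell)$, whereas it is $\Theta((K\ell)^{2/3})$ for gradient mappings. A rank-one term in $B$ gives $O((K\ell)^{2/3})$ for all monotone mappings, and complete knowledge of the mapping on each trust region does not improve this order. For $\ell\ge K^2$ all these numbers are $\Theta(K^2)$. The lower bounds hold for randomized methods.

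**Keywords:** variational inequality, trust region, optimal value function, monotone mapping, oracle complexity.

## 1. Introduction and symbols

Variational inequalities describe optimization problems, saddle points and equilibria in one form [2]. When the mapping is a gradient, the problem is one of optimization, and trust region methods are a standard tool. Zhao and Huang [1] studied a trust region subproblem without this symmetry. Under strong monotonicity and Lipschitz conditions at a KKT point, they showed that its optimal value bounds the error of every feasible point. Such a bound can tell a method when to stop. We ask how many subproblems must be solved before then, and whether the lack of symmetry changes this number.

Let $S\subseteq\mathbb R^n$ be a nonempty closed convex set, and let $F:S\to\mathbb R^n$ be continuous and monotone. The problem (*VIP*) asks for $x^*\in S$ with
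$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in S.$$
We write $S^*$ for its solution set, $N_S$ for the normal cone and $P(\cdot|S)$ for the projection. Put
$$T(x)=F(x)+N_S(x),\qquad r(x)=\operatorname{dist}(0,T(x)),\qquad x\in S.$$
The operator $T$ is monotone, and the residual $r$ vanishes exactly on $S^*$.

The subproblem of [1] freezes $F$ at the center, linearizes the constraints, and contains a symmetric matrix $B$. To isolate the cost of the trust region itself, we keep $F$ and $S$ exact. For $x\in S$, $0<\delta\le\Delta$ and symmetric $B\succeq0$, the subproblem $VI(x,\delta,B)$ is to find $y\in S\cap V(x)$ with
$$\langle F(y)+B(y-x),z-y\rangle\ge0,\quad\forall z\in S\cap V(x),\qquad V(x)=\{z:\|z-x\|\le\delta\}.$$

A *call* returns a solution $y$, the value $F(y)$, and a multiplier $\lambda_0$ of the ball constraint. A plain evaluation of $F$ may also be made as a call. The upper bounds hold for any choice among multiple answers. For the lower bounds, the solution nearest to $x$ and the smallest multiplier are returned.

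We distinguish three kinds of methods.

- A *scalar method* uses only $B=\sigma I$ with $\sigma\ge0$.
- A *matrix method* may use any symmetric $B\succeq0$.
- A *local method* receives at each call the whole restriction of $F$ to $S\cap V(x)$.

A method knows $S$, a point $x_0\in S$, and numbers $R,G,\varepsilon$ such that
$$\operatorname{dist}(x_0,S^*)\le R,\qquad r(x_0)\le G.$$
It must return $x\in S$ with $r(x)\le\varepsilon$, with probability at least $1/2$. Its only access to $F$ is through calls, and other computation is not counted. The *complexity* is the least number of calls that suffices for all such problems in all dimensions. Throughout,
$$K=R/\Delta\ge40,\qquad \ell=\ln(G/\varepsilon)\ge16,\qquad\bar\ell=\min\{\ell,K^2\},$$
and $x^*$ is a solution with $\|x_0-x^*\|\le R$. All implied constants are absolute. We prove that the complexity has the following orders.

| | scalar methods | matrix methods | local methods |
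|---|---|---|---|
| $F=\nabla f$, $f$ convex | $(K\bar\ell)^{2/3}$ | $(K\bar\ell)^{2/3}$ | $(K\bar\ell)^{2/3}$ |
| $F$ monotone | $K\bar\ell^{\,1/2}$ | $(K\bar\ell)^{2/3}$ | $(K\bar\ell)^{2/3}$ |

The closest earlier work is that of Carmon et al. [3] on convex minimization, whose ball oracle is our call with $B=0$. For the objective error, they proved an upper bound $K^{2/3}\ell$ times a further logarithm, later removed in [4]. They also proved a lower bound $K^{2/3}$ for local methods. The first row of the table, which also holds for the objective error, sharpens both bounds. Finite termination of the unaccelerated ball iteration for convex functions, in $O(K^2)$ steps, is studied in [5, 6].

For monotone operators, Halpern's anchored iteration [7, 8] is optimal among deterministic methods that use a resolvent with a fixed step [9]. That lower bound does not cover trust regions, because the step $1/\lambda_0$ is chosen by the subproblem and grows as the residual falls. The recent optimal methods of order $p$ [10–12] have a dependence $R^{2p/(3p-1)}$ on the distance, which suggests the exponent $2/3$ as $p\to\infty$. They require Lipschitz derivatives and use a different oracle.

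The second row is the main result and, to our knowledge, is new. It says that the acceleration of [3] is impossible for monotone problems with the same subproblems, even for affine mappings. It also says that a symmetric rank-one term restores the acceleration in full.

## 2. Properties of the subproblems with $B=0$

**Lemma 1** The subproblem $VI(x,\delta,B)$ has a solution. For every solution $y$ there is $\lambda_0\ge0$ with
$$a:=(B+\lambda_0I)(x-y)\in T(y),\qquad\lambda_0(\|y-x\|-\delta)=0.\tag{1}$$
If $B=0$, $\delta=\Delta$ and $a\ne0$, then $x-y=\Delta a/\|a\|$, and

1) $\|a\|\le r(x)$;

2) $\|y-x^*\|^2\le\|x-x^*\|^2-\Delta^2$;

3) $\langle g,x-y\rangle\ge\frac12\Delta\|g\|$ whenever $\|g-a\|\le\frac13\|a\|$.

**Proof.** A continuous variational inequality on a nonempty compact convex set has a solution [2]. Since $x\in S\cap\operatorname{int}V(x)$, the normal cone of $S\cap V(x)$ is the sum of the two normal cones. This gives (1).

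If $B=0$ and $a\neq0$, then $\lambda_0>0$, which gives the formula for $x-y$. Conclusion 1) follows from $\langle a-a',y-x\rangle\ge0$ for $a'\in T(x)$. Conclusion 2) follows from $\langle a,y-x^*\rangle\ge0$. For 3), we have $\langle g,x-y\rangle\ge\frac23\Delta\|a\|$ and $\|g\|\le\frac43\|a\|$. ∎

We call $(y,a)$ the answer to the call. Any method below stops when $a=0$, since then $y\in S^*$.

The first method is Halpern's iteration with a geometric restart rule. A *cycle* with anchor $p\in S$ starts at $y_0=p$. For $k=1,2,\dots$ it sets
$$x_k=\tfrac1kp+\tfrac{k-1}ky_{k-1}$$
and obtains the answer $(y_k,a_k)$ to $VI(x_k,\Delta,0)$. The cycle ends at the first $k$ with $\|y_k-p\|\le k\Delta/4$, and $y_k$ becomes the next anchor. The potential in the next proof adapts that of [8] to steps of fixed length.

**Lemma 2** At every step $k$ of a cycle with $a_k\ne0$,
$$\|y_k-x^*\|^2\le\|p-x^*\|^2-k^2\Delta^2/48.$$
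If the cycle ends at this step, then $r(y_k)\le\frac34r(p)$.

**Proof.** Translate so that $p=0$. Put $r_0=r(p)$, $r_k=\|a_k\|$ and $u_k=a_k/r_k$. Then $ky_k=(k-1)y_{k-1}-k\Delta u_k$. Hence $\|y_k\|\le(k+1)\Delta/2$, and
$$(k-1)(y_k-y_{k-1})=-y_k-k\Delta u_k,\qquad k(y_k-y_{k-1})=-y_{k-1}-k\Delta u_k.$$
Let $E_k=k\langle a_k,y_k\rangle+k^2\Delta r_k$, so that $E_1=0$. For $k\ge2$, insert these identities into $k(k-1)\langle a_k-a_{k-1},y_k-y_{k-1}\rangle\ge0$. This gives
$$E_k\le(k-1)\langle a_{k-1},y_{k-1}\rangle+k(k-1)\Delta r_{k-1}=E_{k-1}+(k-1)\Delta r_{k-1}.$$
Monotonicity between $y_k$ and $p$ gives $\langle a_k,y_k\rangle\ge-r_0\|y_k\|$. Therefore
$$k^2r_k\le kr_0\|y_k\|/\Delta+\sum_{j=1}^{k-1}jr_j.$$
By induction, $r_k\le r_0$. If $\|y_k\|\le k\Delta/4$, the same inequality gives $r_k\le\frac34r_0$.

Now put $d_k=\|y_k-x^*\|^2-\|x^*\|^2$. Since the cycle did not end earlier, $\|y_{k-1}\|\ge(k-1)\Delta/4$. Expanding $\|x_k-x^*\|^2$ and using conclusion 2) of Lemma 1, we obtain
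$$kd_k\le(k-1)d_{k-1}-\tfrac{k-1}k\|y_{k-1}\|^2-k\Delta^2\le(k-1)d_{k-1}-k^2\Delta^2/16.$$
The last step uses $(k-1)^3/k\ge k^2-3k$. Summation gives $kd_k\le-k^3\Delta^2/48$. ∎

**Theorem 1** For monotone $F$, the cycles started at $x_0$ find a point with residual at most $\varepsilon$ within $1+\min\{14K\sqrt\ell,\,48K^2\}$ calls with $B=0$.

**Proof.** At most $\lceil\ell/\ln(4/3)\rceil\le4\ell$ cycles are needed. Let $n_j$ count the calls with $a\ne0$ in cycle $j$. Lemma 2 gives $\sum n_j^2\le48K^2$. Hence $\sum n_j\le48K^2$, and the Cauchy–Schwarz inequality gives $\sum n_j\le K\sqrt{192\ell}$. ∎

For gradients we use Monteiro–Svaiter acceleration [13] with the damping idea of [4]. Tuning its momentum to the required accuracy produces the power $\ell^{2/3}$.

**Lemma 3** Let $F=\nabla f$ with $f$ convex. Let $\varphi=f+\psi$, where $\psi$ is a known convex function on $\mathbb R^n$ with Lipschitz constant at most $\varepsilon/3$. Suppose that $\varphi$ has a minimizer $x^\circ$ on $S$, and that $p\in S$ and $D,E>0$ are known with
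$$\|p-x^\circ\|\le D,\qquad\varphi(p)-\varphi(x^\circ)\le E.$$
For $\sigma\ge1$, a total of $O(\sigma+(\sigma D/\Delta)^{2/3})$ calls with $B=0$ gives either a point with residual at most $\varepsilon$, or $x\in S$ with $\varphi(x)-\varphi(x^\circ)\le e^{-\sigma}E$.

**Proof.** Normalize $\varphi(x^\circ)=0$, and let $\beta=\min\{\frac12,(\sigma\Delta^2/D^2)^{1/3}\}$. Start with $x=v=p$ and $A=D^2/(2E)$.

At each step, obtain the answer $(y,a)$ at the center $(1-\beta)x+\beta v$, and stop if $\|a\|\le\varepsilon$. Otherwise choose $g\in a+\partial\psi(y)$, which is a subgradient of $\varphi$ relative to $S$. Apply the subgradient inequality at $x$ and at $x^\circ$, and use conclusion 3) of Lemma 1. We obtain
$$\varphi(y)\le(1-\beta)\varphi(x)+\beta\langle g,v-x^\circ\rangle-\tfrac12\Delta\|g\|.$$
Put $A'=A/(1-\beta)$ and $\theta=\min\{1,\Delta/(2\beta^2A'\|g\|)\}$, and update
$$A^+=(1-\theta)A+\theta A',\qquad x^+=\frac{(1-\theta)Ax+\theta A'y}{A^+},\qquad v^+=P(v-\theta\beta A'g\,|\,S).$$

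Let $\Psi=A\varphi(x)+\frac12\|v-x^\circ\|^2$ and $s=\theta\beta A'\|g\|\le\Delta/(2\beta)$. Convexity and the inequality above give
$$\Psi^+\le\Psi+\tfrac12s^2-\frac{s\Delta}{2\beta}\le\Psi.$$
Initially $\Psi\le D^2$. A step with $\theta<1$ lowers $\Psi$ by at least $\Delta^2/(8\beta^2)$, so there are at most $8\beta^2D^2/\Delta^2$ such steps. After $\lceil(\sigma+1)/\beta\rceil$ steps with $\theta=1$, we have $\varphi(x)\le D^2/A\le e^{-\sigma}E$. Adding the two counts proves the lemma. ∎

**Theorem 2** If $F=\nabla f$ with $f$ convex, then $O((K\bar\ell)^{2/3})$ calls with $B=0$ give a point with residual at most $\varepsilon$.

**Proof.** By Theorem 1 we may assume $\ell\le K^2$. We use recursive regularization as in [14], with norm penalties. We stop whenever Lemma 3 finds a small residual. Put
$$\varepsilon_j=2^{-j-2}\varepsilon,\qquad D_j=2^{1-j}R,\qquad\varphi_0=f.$$
Since $f(x_0)-f(x^*)\le GR$, Lemma 3 with $\sigma=\ell+\ln8$ gives an $\varepsilon_1D_1$-minimizer $p_1$ of $\varphi_0$ on $S$. This takes $O((K\ell)^{2/3})$ calls.

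Suppose that $p_j$ is an $\varepsilon_jD_j$-minimizer of $\varphi_{j-1}$ and that $D_j>\Delta$. Set $\varphi_j=\varphi_{j-1}+\varepsilon_j\|\cdot-p_j\|$. Then $p_j$ is also an $\varepsilon_jD_j$-minimizer of $\varphi_j$. Moreover, $\varphi_j>\varphi_j(p_j)$ at feasible points farther than $D_j$ from $p_j$, so a minimizer lies within that distance. Since $\sum\varepsilon_j\le\varepsilon/4$, Lemma 3 applies with $\sigma=\ln4$. It gives $p_{j+1}$ in $O((D_j/\Delta)^{2/3})$ calls, and these counts sum to $O(K^{2/3})$.

At the first $j$ with $D_j\le\Delta$, make one call at $p_j$. If its answer had $\|a\|>\varepsilon$, conclusion 3) of Lemma 1 would give
$$\varphi_{j-1}(p_j)-\varphi_{j-1}(y)\ge\Delta\varepsilon/3>\varepsilon_jD_j,$$
which is impossible. Hence $r(y)\le\varepsilon$. ∎

## 3. An optimal value function and a rank-one matrix

We return to monotone $F$. The merit function of this section has the form used in [1]: an affine model, minus a quadratic term, maximized over a ball. Here the model aggregates earlier answers, and the ball is larger than the trust region.

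A *certificate* is a triple $(w,g,e)$ with $w\in S$, $g\in\mathbb R^n$, $e\ge0$ and
$$\langle a-g,y-w\rangle\ge-e,\qquad\forall y\in S,\ a\in T(y).\tag{2}$$
This says that $g$ belongs to the enlargement of $T$ introduced in [15]. The *model* of the certificate is
$$m(z)=e+\langle g,w-z\rangle.$$
It satisfies $m(w)\ge0$ and, by (2), $m(x^*)\ge0$. The first part of the next lemma is the transportation formula of [16].

**Lemma 4** Let $(w,g,e)$ be a certificate.

1) Let $a\in T(y)$, $\theta\in[0,1]$ and $\chi=\langle a-g,y-w\rangle$. Then the following triple is a certificate:
$$w^+=w+\theta(y-w),\qquad g^+=g+\theta(a-g),\qquad e^+=(1-\theta)(e+\theta\chi).\tag{3}$$

2) If $z\in S$ and $\nu\in N_S(z)$, then $(w,\,g+\nu,\,e+\langle\nu,z-w\rangle)$ is a certificate, and its model agrees with $m$ at $z$.

**Proof.** Since $\chi\ge-e$, we have $e^+\ge0$. For $a'\in T(y')$,
$$\langle a'-g^+,y'-w^+\rangle=(1-\theta)\langle a'-g,y'-w\rangle+\theta\langle a'-a,y'-y\rangle-\theta(1-\theta)\chi\ge-e^+.$$
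Conclusion 2) follows from $\langle\nu,y'-z\rangle\le0$ for all $y'\in S$. ∎

Fix $0<\beta\le1/4$ and put $\tau=\Delta/\sqrt\beta$. A certificate has *level* $\eta>0$ if $\|g\|\le\eta$ and $e\le2\tau\eta$. A *stage* starts from a certificate of level $\eta$ and an anchor $p\in S$ with
$$\|w-p\|\le2\tau/\beta.\tag{4}$$

During a stage we move $p$ to the origin, measure lengths in units of $\tau$, and measure $F$ in units of $\eta/32$. The trust region radius then becomes $\sqrt\beta$. A matrix $B$ in these units corresponds to $\eta B/(32\tau)$ in the original units. At the start of the stage,
$$\|g\|\le32,\qquad e\le64,\qquad\beta\|w\|\le2.$$

With $c=(1-\beta)w\in S$, define
$$\Phi=\max_{\|z-c\|\le1}\Big\{m(z)+\tfrac12-\tfrac12\|z-c\|^2\Big\}=e+\beta\langle g,w\rangle+h(g),\tag{5}$$
where
$$h(g)=\begin{cases}\frac12(1+\|g\|^2),&\|g\|\le1,\\ \|g\|,&\|g\|\ge1.\end{cases}$$
We have $h(g)\ge\|g\|$. The gradient $\nabla h(g)=g/\max\{1,\|g\|\}$ is $1$-Lipschitz, and the maximum in (5) is attained at $c-\nabla h(g)$.

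A stage repeats three steps.

**Step A.** Let $z$ maximize the expression in (5) over $\{z\in S:\|z-c\|\le1\}$. Its optimality conditions are
$$g+\nu=(1+\mu)(c-z),\qquad\nu\in N_S(z),\quad\mu\ge0,\quad\mu(\|z-c\|-1)=0.$$
Update the certificate by conclusion 2) of Lemma 4. This step needs no call.

**Step B.** If $\Phi\le\max\{8,\|g\|/2\}$, end the stage.

**Step C.** Make a call with center $z$, full radius and matrix
$$B=I+\beta^{-1}gg^T.$$
With the answer $(y,a)$ and multiplier $\lambda_0$, put
$$d=z-y,\qquad t=\frac{\langle g,d\rangle}\beta,\qquad\theta=\frac1{8(1+\lambda_0+t^2)}.$$
Update the certificate by (3).

By (1), the rank-one term of $B$ contributes to $a$ a multiple of $g$. Outside the unit ball $h$ is linear along that direction, so this contribution causes no second-order loss in $\Phi$ when $\|g\|$ is large. When $\|g\|$ is small, the loss is covered by the decrease of $e$.

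**Lemma 5** Step A increases neither $\Phi$ nor $\|g\|$. After it, $z=c-\nabla h(g)$ and $m(z)\ge\Phi-\frac12$.

**Proof.** Let $g'=g+\nu$. The optimality conditions give $c-z=\nabla h(g')$. Thus $z$ attains the maximum in (5) for the new certificate, which gives the last two claims. The old and new models agree at $z$, so $\Phi$ does not increase. Finally, $\langle\nu,c-z\rangle\le0$ because $c\in S$. Hence $\|g'\|^2\le\langle g,g'\rangle$. ∎

**Lemma 6** Step C preserves (4), and
$$\|g^+\|\le\tfrac54\|g\|+\tfrac18,\qquad\Phi^+\le\Phi-\beta/32.$$

**Proof.** Put $u=\nabla h(g)$. Then $y=(1-\beta)w-u-d$, and so
$$w^+=(1-\theta\beta)w-\theta(u+d).$$
Since $\|u+d\|\le2$, condition (4) is preserved.

By (1), $a=(1+\lambda_0)d+tg$. Therefore
$$g^+=(1+\theta(t-1))g+\theta(1+\lambda_0)d,\qquad\theta|t-1|\le\tfrac14,\qquad\|\theta(1+\lambda_0)d\|\le\tfrac18\sqrt\beta.\tag{6}$$
This proves the bound on $\|g^+\|$.

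Let $D=h(g^+)-h(g)-\langle u,g^+-g\rangle$. Expanding (5) by means of (3) gives
$$\Phi^+-\Phi=-\theta e+\theta\langle a-g,\,y-w+\beta w+u\rangle+\theta\beta\langle g,y-w\rangle-(1-\beta)\theta^2\chi+D.$$
Here $y-w+\beta w+u=-d$. Also $\langle g,y-w\rangle=e-m(z)-\langle g,d\rangle$ and $\chi\ge-e$. Hence
$$\Phi^+-\Phi\le-\theta\big[\beta m(z)+\langle a-(1-\beta)g,d\rangle\big]+D-\theta(1-\beta)(1-\theta)e.\tag{7}$$

The stage did not end in Step B, so $\Phi>8$ and $m(z)\ge1$. Complementarity gives $\lambda_0\|d\|^2=\lambda_0\beta$. Thus the bracket in (7) equals
$$\beta m(z)+(1+\lambda_0)\|d\|^2+\beta t^2-(1-\beta)\beta t,$$
which is at least
$$\beta(1+\lambda_0+t^2-|t|)\ge\tfrac\beta2(1+\lambda_0+t^2).$$
The first term on the right of (7) is therefore at most $-\beta/16$. We show that the other two terms sum to at most $\beta/64$.

Suppose that $\|g\|\ge2$, and put $g_1=(1+\theta(t-1))g$. Both vectors lie on the same ray outside the unit ball. So $\nabla h(g_1)=u$ and $h(g_1)=h(g)+\langle u,g_1-g\rangle$. By (6),
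$$D\le\tfrac12\|g^+-g_1\|^2\le\beta/128.$$

Suppose that $\|g\|<2$. Using $(t-1)^2\le2(1+t^2)$, we get
$$D\le\tfrac12\|g^+-g\|^2\le4\theta^2(t-1)^2+\beta/64\le\theta+\beta/64.$$
In this case (4) and (5) give $e\ge8-4-2=2$. Hence $(1-\beta)(1-\theta)e\ge\frac34\cdot\frac78\cdot2>1$, and the last term of (7) absorbs $\theta$.

In both cases $\Phi^+-\Phi\le-\beta/16+\beta/64\le-\beta/32$. ∎

**Lemma 7** A stage ends after $O(1/\beta)$ calls. In the original units, one of the following holds.

1) The new certificate has level $\eta/2$, and (4) holds with the same anchor.

2) The new certificate has level $16\eta$, and one can compute, without calls, an anchor $p^+\in S$ that satisfies (4) and
$$\|p^+-x^*\|^2\le\|p-x^*\|^2-\frac{\Delta^2}{4\beta^3}.$$

**Proof.** We work in the units of the stage. Initially $\Phi\le64+64+32=160$, and calls are made only when $\Phi>8$. Lemmas 5 and 6 give the bound on their number.

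At each call $\|g\|<2\Phi\le320$. So at the end $\|g\|\le401$. By (4) and (5), we always have $e\le\Phi+\|g\|$.

If $\|g\|\le16$ at the end, then $\Phi\le8$ and $e\le24$. This is conclusion 1).

Otherwise $\Phi\le\|g\|/2$. Then $\|g\|\le512$ and $e\le1024$, so the level is $16\eta$. Moreover,
$$\beta m(p)=\beta e+\beta\langle g,w\rangle\le\Phi-h(g)\le-\|g\|/2.$$
Thus $p$ is at distance at least $1/(2\beta)$ from the half-space $H=\{m\ge0\}$. In the original units this distance is $\tau/(2\beta)$. Both $w$ and $x^*$ lie in $S\cap H$, so $p^+=P(p\,|\,S\cap H)$ has the required properties. ∎

A certificate does not by itself give a point with a small residual. We obtain one by hyperplane steps of the kind used in [17].

**Lemma 8** From a certificate of level $\eta$, at most $1+16/\beta$ calls with $B=0$ give a point with residual at most $15\eta$.

**Proof.** Let $\mu=\eta/\tau$. The mapping $F+\mu(\cdot-w)$ is continuous and strongly monotone, so its variational inequality on $S$ has a solution $y^\circ$ [2]. Then $\mu(w-y^\circ)\in T(y^\circ)$, and (2) gives
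$$\mu\|y^\circ-w\|^2\le\eta\|y^\circ-w\|+2\tau\eta.$$
Hence $\|y^\circ-w\|\le2\tau$.

Start at $x=w$. Given $x\in S$ with $\|x-y^\circ\|\le2\tau$, obtain the answer $(y,a)$ to $VI(x,\Delta,0)$. Stop if $\|a\|\le15\eta$. Otherwise put
$$v=a+\mu(y-w),\qquad x^+=P\Big(x-\frac{\Delta v}{2\|v\|}\,\Big|\,S\Big).$$
Since $\|y-w\|\le5\tau$, we have $\|v-a\|\le\|a\|/3$. Monotonicity gives $\langle v,y-y^\circ\rangle\ge0$. Together with conclusion 3) of Lemma 1, this yields $\langle v,x-y^\circ\rangle\ge\Delta\|v\|/2$. Therefore
$$\|x^+-y^\circ\|^2\le\|x-y^\circ\|^2-\Delta^2/4.$$
This can occur at most $16\tau^2/\Delta^2=16/\beta$ times. ∎

**Theorem 3** For monotone $F$, a deterministic method finds a point with residual at most $\varepsilon$ in $O((K\bar\ell)^{2/3})$ calls. Each matrix it uses is a nonnegative multiple of the identity plus a positive semidefinite matrix of rank at most one.

**Proof.** By Theorem 1 we may assume $\ell\le K^2$. Take $\beta=\frac14(\ell/K^2)^{1/3}$. By Lemma 1, the answer $(y,a)$ to $VI(x_0,\Delta,0)$ gives a certificate $(y,a,0)$ of level $G$. Condition (4) holds with $p=x_0$.

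Run stages until the level is at most $\varepsilon/15$. Conclusion 2) of Lemma 7 occurs at most $4K^2\beta^3=\ell/16$ times, and each occurrence undoes four halvings of the level. So there are $O(\ell)$ stages. Finish by Lemma 8. The total number of calls is $O(\ell/\beta)=O((K\ell)^{2/3})$. ∎

## 4. Lower bounds and the complexity theorem

For an affine mapping, a scalar call applies a resolvent of its matrix. We first show that rational functions built from resolvents of small total step cannot be small on a suitable spectrum.

**Lemma 9** For every integer $N\ge0$ there are finitely many numbers $\omega_l>0$ and $\nu_l>0$ with
$$\sum_l\nu_l\le1,\qquad\sum_l\nu_l\omega_l^{-2}\le1,$$
and with the following property. Let $Q$ be a real polynomial of degree at most $N$, and let
$$\phi(s)=\frac{Q(s)}{\prod_{j=1}^N(1+\gamma_js)},\qquad\gamma_j\ge0,\quad\sum_j\gamma_j\le1.$$
Then, for all $0\le\alpha\le1/100$,
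$$\sum_l\nu_l|\phi(\alpha+i\omega_l)|^2\ge Q(0)^2/90.$$

**Proof.** We first prove, for $Q\ne0$, that
$$\mathcal I:=\int_0^\infty|\phi(\alpha+i\omega)|^2\frac{\omega^2\,d\omega}{(1+\omega^2)^2}>\frac{Q(0)^2}{90}.\tag{8}$$
Let $k$ be the number of nonzero $\gamma_j$. If $\deg Q>k$, the integral is infinite. Otherwise the function
$$\psi(s)=\frac{s\,\phi(s+\alpha)}{(1+s)^2}$$
is strictly proper, with denominator $\prod_{j=1}^{k+2}(1+\kappa_js)$. The numbers $\kappa_j$ are the nonzero values $\gamma_j/(1+\alpha\gamma_j)$ together with $1,1$. Thus $0<\kappa_j\le1$ and $\sum\kappa_j\le3$.

Consider the Takenaka–Malmquist functions
$$e_j(s)=\frac{\sqrt{\kappa_j/\pi}}{1+\kappa_js}\prod_{m<j}\frac{1-\kappa_ms}{1+\kappa_ms}.$$
Each has norm one in $L^2(i\mathbb R,d\omega)$. For $m<j$, the product $e_j(s)e_m(-s)$ has no pole in the closed right half-plane and is $O(|s|^{-2})$. By Cauchy's theorem the functions are orthogonal. Counting dimensions, they form an orthonormal basis of the strictly proper functions with this denominator. Also $\|\psi\|^2=2\mathcal I$.

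For $s\in[-\alpha,0]$ we have
$$|e_j(s)|\le\sqrt{\kappa_j/\pi}\,(1-3\alpha)^{-2},\qquad|e_j'(s)/e_j(s)|\le6(1-3\alpha)^{-1}.$$
Hence
$$|\psi'(s)|^2\le2\mathcal I\sum_j|e_j'(s)|^2\le\frac{216}{\pi(0.97)^6}\,\mathcal I\le83\,\mathcal I.$$
Now $\psi(0)=0$ and $\psi(-\alpha)=-\alpha Q(0)/(1-\alpha)^2$. So $|\psi'(s)|\ge|Q(0)|$ at some $s\in[-\alpha,0]$; for $\alpha=0$, use $\psi'(0)=Q(0)$. Since $\mathcal I>0$, this proves (8).

Normalize the coefficient vector of $Q$ to length one. The triples $(Q,\gamma,\alpha)$ then form a compact set. The integral over $[1/\Omega,\Omega]$ is continuous on this set and increases with $\Omega$. So the strict inequality (8) holds on the whole set for a single finite $\Omega$. Riemann sums over that interval converge uniformly, and a sufficiently fine one supplies $\omega_l$ and $\nu_l$. The two bounds on the weights follow from
$$\int_0^\infty\frac{\omega^2\,d\omega}{(1+\omega^2)^2}=\int_0^\infty\frac{d\omega}{(1+\omega^2)^2}=\frac\pi4<1.\qquad∎$$

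Hiding a linear operator by a rotation goes back to Nemirovsky [18]. A reduction of randomized methods to block Krylov methods appears in [19]. In our setting the Krylov spaces are rational, and the trust region limits where their poles can be placed.

**Theorem 4** Let $J=\lfloor\min\{\ell,K^2/1600\}\rfloor$ and $0\le\alpha\le\varepsilon/R$. Consider any randomized scalar method that makes at most $N=\lfloor K\sqrt J/120\rfloor$ calls. There is a problem with
$$S=\mathbb R^n,\qquad x_0=0,\qquad F(x)=Ax-b,\qquad\|b\|\le G,\qquad\|x^*\|\le R,$$
where $A-\alpha I$ is skew-symmetric, on which the output has residual greater than $\varepsilon$ with probability at least $0.9$.

**Proof.** *The problem.* Take $\omega_l,\nu_l$ from Lemma 9, and put
$$t_j=\frac{2^{j+1}R}{G\sqrt J},\qquad j=0,\dots,J-1.$$
Since $J\le\ell$ and $\ell\ge16$, we have $\alpha t_j\le2^Je^{-\ell}\le1/100$.

Identify $\mathbb R^n$ with an orthogonal sum of blocks $\mathbb C^M$, one for each pair $(j,l)$, where $M$ is large. On block $(j,l)$, let $A_0$ be multiplication by $\alpha+i\omega_l/t_j$. Let the component of $b_0$ in this block have squared norm $\nu_lR^2/(Jt_j^2)$. Lemma 9 gives $\|b_0\|\le G$ and $\|A_0^{-1}b_0\|\le R$.

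Put $F_0(x)=A_0x-b_0$ and $F(x)=UF_0(U^Tx)$, where $U$ is a uniformly distributed orthogonal matrix. It suffices to prove failure with probability at least $0.9$ over $U$ for each deterministic method.

In the coordinates of $F_0$, a call with center $x$ and matrix $\sigma I$ returns
$$y(\gamma)=(I+\gamma A_0)^{-1}(x+\gamma b_0),\qquad\gamma=\frac1{\sigma+\lambda_0}\in(0,\infty],$$
where $y(\infty)=A_0^{-1}b_0$. For finite $\gamma$, we have $F_0(y(\gamma))=(x-y(\gamma))/\gamma$. The length
$$\|x-y(\gamma)\|=\|(\gamma^{-1}I+A_0)^{-1}F_0(x)\|\tag{9}$$
is nondecreasing in $\gamma$, as one sees block by block.

Let $\gamma_k$ be the value at call $k$, with $\gamma_k=0$ for a plain evaluation. While these values are finite, define
$$q_k(s)=\prod_{m\le k}(1+\gamma_ms),\qquad X_k=\{p(A_0)q_k(A_0)^{-1}b_0:\ p\text{ real},\ \deg p<k\}.$$
Then $X_0=\{0\}$ and $X_{k-1}\subseteq X_k$.

*Where the centers lie.* Let $\xi_1,\dots,\xi_{N+1}$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $C_k$ be the sum, over all blocks, of the complex spans of the components of $\xi_1,\dots,\xi_k$. Both $C_k$ and $C_k^\perp$ are invariant under $A_0$.

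We generate $U$ during the run. At each moment $U$ has been fixed on a subspace $W$ and, conditionally on the past, is uniform among its orthogonal extensions. Two operations preserve this property.

- For a vector $v$ determined by the past, draw $Uv$ from its conditional law.
- For a vector $x$ determined by the past, draw $U^Tx$. Its component in $W$ is known. Its component in $W^\perp$ has known length and uniform direction, which we generate by projecting a new Gaussian vector onto $W^\perp$.

Suppose that $W=C_{k-1}+X_{k-1}$ before call $k$. Apply the second operation to its center $x_k$, using $\xi_k$. Then
$$U^Tx_k\in C_k+X_{k-1}.$$
This vector and the parameters of the call determine $\gamma_k$. The returned point and its value under $F_0$ lie in $C_k+X_k$. Fix $U$ on this space by the first operation. The answer is now determined, and the induction continues. Treating the output as center $N+1$, we see that it lies in $C_{N+1}+X_N$ in the coordinates of $F_0$.

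Let $C=C_{N+1}$. In each block, $C$ is a uniformly distributed complex subspace of dimension $N+1$. The expected fraction of the squared norm of that block of $b_0$ lying in $C$ is $(N+1)/M$. By Markov's inequality and a union bound, for large $M$ the following event has probability at least $0.9$: in every block, the projection of $b_0$ onto $C^\perp$ keeps at least $0.9$ of its squared norm. We work on this event.

*The residual.* Let $k\le N$ and $x\in C+X_k$. Modulo $C$, the vector $-F_0(x)$ equals $\phi(A_0)b_0$, where
$$\phi(s)=\frac{q_k(s)-sp(s)}{q_k(s)},\qquad\phi(0)=1,$$
and the numerator has degree at most $k$. Project onto $C^\perp$, keep only the blocks with first index $j$, and apply Lemma 9 to $\phi(s/t_j)$. We obtain
$$\sum_{m\le k}\gamma_m\le t_j\quad\Longrightarrow\quad\|F_0(x)\|\ge\frac R{10\sqrt J\,t_j}.\tag{10}$$
This holds for every choice of nonnegative $\gamma_1,\dots,\gamma_k$, including values other than those of the actual run.

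*The steps.* Put $\Gamma_k=t_0/4+\sum_{m\le k}\gamma_m$. We show by induction that, for $k\le N$,
$$\Gamma_k\le\frac{t_0}4\Big(1+\frac{80\sqrt J}K\Big)^k\le\frac{t_0}4e^{2J/3}\le\frac{t_{J-1}}2.\tag{11}$$
Assume (11) for $k-1$, and take the least $j$ with $\Gamma_{k-1}\le t_j/2$. Then $t_j\le4\Gamma_{k-1}$.

The number $\hat\gamma=20\sqrt J\,t_j/K$ is at most $t_j/2$. So (10) applies to $y(\hat\gamma)$ for the center $x$ of call $k$, and gives
$$\|x-y(\hat\gamma)\|=\hat\gamma\,\|F_0(y(\hat\gamma))\|\ge2\Delta.$$
The actual step has length at most $\Delta$. By the monotonicity of (9),
$$\gamma_k<\hat\gamma\le80\sqrt J\,\Gamma_{k-1}/K.$$
In particular $\gamma_k$ is finite, and (11) follows.

Finally, (10) with $j=J-1$ shows that the output has residual at least $2^{-J}G/10>\varepsilon$. ∎

For local methods we use Nemirovski's maximum of affine functions [20], as in [3]. Geometric weights on the pieces give the dependence on $\ell$.

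**Theorem 5** Let $N=\lfloor\min\{(K\ell/48)^{2/3},K^2/576\}\rfloor$ and $0\le\alpha\le\varepsilon/R$. Consider any randomized local method that makes fewer than $N$ calls. There is a continuously differentiable convex $f$ such that, for
$$S=\{x:\|x\|\le R\},\qquad x_0=0,\qquad F(x)=\nabla f(x)+\alpha x,$$
we have $r(x_0)=G$, and the output $x$ satisfies both $r(x)>\varepsilon$ and $f(x)-\min_Sf>\varepsilon R$ with probability at least $0.9$.

**Proof.** It suffices to treat a deterministic method and a uniformly random orthonormal system $v_0,\dots,v_N$ in $\mathbb R^n$. Put
$$\rho_0=\frac R2,\qquad\rho_i=\frac R{2\sqrt N}\ \ (i\ge1),\qquad s=\frac{6\sqrt N}K\le\frac14,\qquad q=1-2s,$$
and
$$f_i(x)=\frac{GR}2\,q^i\Big(1-\frac{\langle v_i,x\rangle}{\rho_i}\Big).$$
We have $q^N\ge e^{-4sN}\ge e^{-\ell/2}$. Since $3\Delta/\rho_i\le s$ and $q(1+s)\le1-s$,
$$|\langle v_i,x\rangle|\le3\Delta\ \text{ for all }i\ge k\quad\Longrightarrow\quad f_k(x)\ge f_i(x)\ \text{ for all }i\ge k.\tag{12}$$

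Let $f$ be the convolution of $\max_if_i$ with a smooth radial probability density. Choose the radius of its support below $\Delta/2$ and so small that
$$0\le f-\max_if_i\le GRq^N/8.$$
This choice does not depend on the $v_i$. By (12) with $k=0$, we have $F(0)=-Gv_0$.

Consider an auxiliary run in which call $k$ is answered using only $f_0,\dots,f_k$, with the same smoothing. Let $x_1,\dots,x_{N-1}$ be its centers and $x_N$ its output. Then $x_k$ depends only on $v_0,\dots,v_{k-1}$, so
$$\mathbb E\langle v_i,x_k\rangle^2\le R^2/(n-N),\qquad i\ge k.$$
For large $n$, Chebyshev's inequality shows that $|\langle v_i,x_k\rangle|\le\Delta$ for all $1\le k\le i\le N$, with probability at least $0.9$. On this event, (12) shows that the omitted pieces do not affect the maximum within distance $2\Delta$ of $x_k$. The true run therefore coincides with the auxiliary run.

The point $\hat x=\sum_i\rho_iv_i$ lies in $S$, and all $f_i$ vanish there. Also $f(x_N)\ge f_N(x_N)\ge\frac38GRq^N$. Thus
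$$f(x_N)-f(\hat x)\ge\tfrac14GRq^N\ge\tfrac14e^{\ell/2}\varepsilon R>4\varepsilon R.$$
By convexity, every element of $\nabla f(x_N)+N_S(x_N)$ has norm greater than $2\varepsilon$. The term $\alpha x_N$ has norm at most $\varepsilon$, so $r(x_N)>\varepsilon$. ∎

**Theorem 6** Let $K\ge40$ and $\ell\ge16$. In the model of Section 1, the following hold.

1) For continuous monotone mappings, the complexity of scalar methods is $\Theta(K\bar\ell^{\,1/2})$.

2) For continuous monotone mappings, the complexity of matrix methods and of local methods is $\Theta((K\bar\ell)^{2/3})$.

3) For gradients of continuously differentiable convex functions, the complexity of all three kinds of methods is $\Theta((K\bar\ell)^{2/3})$.

The upper bounds are attained by deterministic methods.

**Proof.** Conclusion 1) follows from Theorems 1 and 4. A local method can simulate a matrix method, and every scalar method is a matrix method. So Theorem 5 gives all the lower bounds in 2) and 3). Theorems 3 and 2 give the corresponding upper bounds. ∎

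The order in conclusion 3) is unchanged if the goal is $f(x)-f(x^*)\le\varepsilon R$. The lower bound is part of Theorem 5. The upper bound follows from Lemma 3 when $\ell\le K^2$. For larger $\ell$, conclusion 2) of Lemma 1 shows that repeated calls, each centered at the previous answer, reach an exact solution within $K^2+1$ steps.

Under strong monotonicity, a global error bound turns these results into statements about the exact solution.

**Corollary 1** Restrict the problems to mappings that are strongly monotone with a known modulus $\alpha>0$. Let $K\ge40$, and suppose that
$$\ell:=\ln\frac G{\alpha R}\ge\max\{16,\ln K\}.$$
Then the complexity of computing $x^*$ exactly has the orders given in Theorem 6, with this value of $\ell$. For the upper bounds, it suffices that $F$ is monotone and is strongly monotone at $x^*$ in the sense of [1], that is,
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\alpha\|x-x^*\|^2,\qquad\forall x\in S.$$

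**Proof.** The lower bounds follow from Theorems 4 and 5 with $\varepsilon=\alpha R$.

For $a\in T(x)$ we have $\langle a,x-x^*\rangle\ge\langle F(x),x-x^*\rangle\ge\alpha\|x-x^*\|^2$. Hence
$$\|x-x^*\|\le r(x)/\alpha,\qquad\forall x\in S.$$
Apply Theorems 1–3 with target residual $\alpha\Delta$, and note that $\ln(G/(\alpha\Delta))\le2\ell$. They give $x\in S$ with $\|x-x^*\|\le\Delta$. Every solution $y$ of $VI(x,\Delta,0)$ then satisfies $\langle F(y),y-x^*\rangle\le0$. So $y=x^*$, and one more call completes the computation. ∎

## 5. Conclusion

We have found the number of exact trust region subproblems needed for monotone variational inequalities, up to absolute constants, jointly in the radius and the accuracy. With scalar matrices, the lack of symmetry costs a factor of order $(K^2/\bar\ell)^{1/6}$. A symmetric rank-one term, guided by an optimal value function of the form studied in [1], removes this factor. No further information from inside the trust regions improves the order.

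These results count subproblems and not the work of solving them. The lower bounds use dimensions that grow with $K$ and $\ell$, and no Lipschitz constant is prescribed. In a fixed dimension, or with a small Lipschitz constant, fewer subproblems may suffice.
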